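# The Minimax Rank of a Contagion Source in Networks with Partial Timestamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how high the source of a contagion can be ranked when each infected node reveals its infection time with probability $p$. Over all undirected networks of bounded degree, and for every non-constant delay distribution with an exponential moment, the best rank that can be guaranteed as $p\to0$ is
$$(1/p)^{(1+o(1))\log_2\log(1/p)}.$$
The bound does not depend on the size of the network or of the outbreak, and a polynomial-time algorithm attains it. The matching lower bound holds for every placement of the observers. An algorithm that sees only the earliest 99% of the timestamps can guarantee only $(1/p)^{\Theta(\log(1/p))}$.

## I. Introduction

This paper asks how many nodes must be investigated to find the source of a contagion when a small fraction of the infection times is known. The question arises in tracing an epidemic from a few dated cases, a rumor from a few dated posts, or malware from the logs of a few machines.

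Zhu, Chen and Ying [1] argued that partial timestamps rarely single out the source, and that an algorithm should therefore rank the infected nodes. They proposed two ranking heuristics. Their experiments showed that a modest fraction of timestamps helps substantially, that early timestamps help more than late ones, and that accuracy depends on the topology. They gave no bound on the rank of the source.

Suppose that each timestamp is revealed with probability $p$ and that degrees are at most $\Delta$. The first revealed node is typically among the first $O(1/p)$ infections, so the source is one of $\Delta^{O(1/p)}$ nodes near it. To do better on an arbitrary network, one has to deal with cycles, with irregular volume growth, and with delay noise that accumulates along paths. We determine how much better one can do. Table I lists the results.

| Setting | Best guaranteed rank of the source |
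|---|---|
| Constant delays | at most $(1/p)^{2+o(1)}$ |
| **Random delays** | $(1/p)^{(1+o(1))\log_2\log(1/p)}$ |
| Random delays, earliest 99% of the timestamps | $(1/p)^{\Theta(\log(1/p))}$ |
| Directed networks | at least $\exp((1/p)^{1-o(1)})$ |

*Table I: Worst-case rank over bounded-degree networks.*

The contributions are as follows.

1. We give a polynomial-time algorithm, Trace-Back-and-Refute (TBR). On every undirected bounded-degree network, for every source and every observation time, it ranks the source within the top $(1/p)^{(1+o(1))\log_2\log(1/p)}$ with probability $1-O(p)$.

2. We prove a lower bound with the same leading constant in the exponent, on networks of maximum degree three. It holds even if the starting time is known and the observers are placed by design. In particular, no list of size polynomial in $1/p$ is enough.

3. We show that late timestamps are necessary. In the worst case, the earliest 99% of the timestamps give an exponent of the same order as the first timestamp alone.

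### A. Related Work

The rigorous study of source detection began with Shah and Zaman [2]. Confidence sets whose size does not grow with the outbreak were obtained for growing trees by Bubeck, Devroye and Lugosi [3], and for snapshots on regular trees by Khim and Loh [4]. Dawkins, Li and Xu [5] construct snapshot confidence sets with valid coverage on any network, and evaluate their size empirically. Sridhar, Routtenberg and Poor [6] estimate a cascade from noisy signals at all nodes, with size bounds under a condition on neighborhood growth.

Localization from observed infection times was introduced by Pinto, Thiran and Vetterli [7]. With random delays, guarantees have been proved on trees [8], and Lecomte, Ódor and Thiran [9] determined the number of time queries needed on a path. With constant delays, the problem becomes one about metric dimension and its relaxations [10]. To our knowledge, for random delays on general bounded-degree networks, neither a rank bound better than the exponential one above nor a superpolynomial lower bound was known.

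We borrow two ingredients. The first is to discard a candidate when observed time differences disagree with distance differences, as in Spinelli, Celis and Thiran [11]. The second is square-root concentration of passage times, due to Kesten [12] and Talagrand [13], and used on general graphs by Benjamini and Tessera [14]. We prove the version we need by the entropy method, following [15, Section 3.4]. The new ingredients are a bound on the number of candidates that survive such tests, a multiscale scheme that exploits it, and the networks in the lower bound.

## II. A Minimax Approach for Source Ranking

The inputs are those of [1], with the network taken to be undirected.

- *A network $G=(\mathcal V,\mathcal E)$.* It is finite and connected, with maximum degree at most $\Delta$, where $\Delta\ge3$ is fixed. The edges have hidden i.i.d. delays $w_e$ with a known law $\nu$ on $(0,\infty)$. This law has mean $\mu$, variance $\sigma^2>0$, and $\mathbb E e^{\theta w_e}<\infty$ for some $\theta>0$. Let $T(x,y)$ be the least total delay of a path from $x$ to $y$, and call a minimizing path a *geodesic*. The source $s$ is infected at an unknown time $t_s$, and node $v$ at time $t_v=t_s+T(s,v)$.

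- *A set of infected nodes $\mathcal I$.* Order the nodes by $t_v$, breaking ties by label. The set $\mathcal I$ is a nonempty initial segment of this *infection order*. Its length may be any function of $s$ and the delays. This covers stopping at a given time, stopping at a given size, and $\mathcal I=\mathcal V$.

- *Partial timestamps.* Each $v\in\mathcal I\setminus\{s\}$ is *observed* independently with probability $p$, in which case $t_v$ is revealed.

The conditions on $\nu$ cover the truncated Gaussian delays of [1], as well as the susceptible-infected model in continuous time (exponential delays) and discrete time (geometric delays).

Give each $v\ne s$ a parent, namely its predecessor on a geodesic from $s$. In the resulting *infection tree*, $T(x,y)=t_y-t_x$ whenever $x$ is an ancestor of $y$.

### A. The minimax rank

A ranking algorithm orders $\mathcal I$. Let $R(p,\varepsilon)$ be the least $R$ for which some algorithm places $s$ in the top $R$ with probability at least $1-\varepsilon$, for every network, source, starting time and choice of $\mathcal I$ as above.

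**Theorem 1.** *Fix $\Delta$, $\nu$ and $\varepsilon\in(0,1)$. As $p\to0$,*
$$\frac{\log R(p,\varepsilon)}{\log(1/p)}=\log_2\log\frac1p+O\Big(\log\log\log\frac1p\Big).$$

**Remark 1:** The leading term does not depend on $\Delta$, $\nu$ or $\varepsilon$. It counts the square roots needed to bring $1/p$ down to a polylogarithmic size. Square roots appear because a journey of duration $L$ has noise of order at most $\sqrt L$. Each resulting time scale costs one factor of $1/p$. Theorem 1 follows from Theorems 6 and 7, whose proofs are in the appendix.

Throughout, logarithms are natural unless a base is shown, $p$ is sufficiently small, and
$$M=1/p,\qquad m=\log M,\qquad g=\log m,$$
$$K=\lceil Mm\rceil+1,\qquad Q=Mm^3,\qquad \Lambda=mg^2 .$$
The constants $c,C>0$, and those implied by $O(\cdot)$, depend only on $\Delta$ and $\nu$. They may change from line to line.

## III. TBR: A Multiscale Algorithm

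If $|\mathcal I|\le K$, any ranking is good enough, so we assume $|\mathcal V|>K$. The algorithm uses two quantities that depend only on the network and the model. The first is the mean passage time $D(x,y)=\mathbb E\,T(x,y)$. The second is $\rho(x)$, the least integer such that at least $K$ nodes are within $\rho(x)$ hops of $x$.

Call a walk $y_0,y_1,\dots,y_i$ *admissible* if $\rho(y_l)\ge\kappa l$ for all $l\le i$, where $\kappa$ is the constant in Lemma 3. Let $W(x,k)$ be the set of endpoints of admissible walks from $x$ with at most $k$ steps.

The scales $k_j$ and tolerances $\eta_j$ are given by
$$\alpha_0=g,\qquad \alpha_{j+1}=\frac{\alpha_j^2}{(\log\alpha_j)^5},\qquad k_j=\lceil\Lambda\alpha_j\rceil,\qquad \eta_j=\Lambda\sqrt{\alpha_j}\,(\log\alpha_j)^2 .$$
Let $J$ be the first index with $k_J\ge K$.

---

**Trace-Back-and-Refute (TBR)**

*Step 1:* If no node is observed, output any ranking. Otherwise let $u$ be the first observed node in the infection order, and shift the clock so that $t_u=0$.

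*Step 2:* For $0\le j\le J$, compute $W_j=W(u,k_j)\cap\mathcal I$.

*Step 3:* For $v,z\in W_j$, say that $z$ *refutes* $v$ at level $j$ if
$$t_z>D(v,z)-D(v,u)+2\eta_j. \tag{1}$$
Node $v$ *passes* level $j$ if no observed node refutes it at that level.

*Step 4:* Set $Y_0=W_0$. For $j=1,\dots,J$, let $Y_j$ be the set of nodes $v\in W_j$ that pass level $j$ and have an *anchor*. An anchor of $v$ is a node $x\in Y_{j-1}$ that also passes level $j$ and satisfies
$$D(x,u)\ge5\eta_j,\qquad D(v,x)+D(x,u)\le D(v,u)+3\eta_j. \tag{2}$$

*Step 5:* Rank the nodes of $Y=Y_0\cup\dots\cup Y_J$ first, in any order, and then the rest of $\mathcal I$.

---

**Remark 2:** The tolerance in (1) comes from the following bound, which holds on every network in our class.

**Lemma 2.** *For all nodes $x,y$ and all $\lambda\ge1$, with probability at least $1-4e^{-\lambda}$,*
$$|T(x,y)-D(x,y)|\le C\Big(\sqrt{\lambda\min\{T(x,y),D(x,y)\}}+\lambda\Big). \tag{3}$$

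**Remark 3:** A node infected long before the first timestamp cannot have many nodes nearby, since one of them would have been observed earlier. This justifies Step 2. Let $S$ be the set of the first $K$ nodes of $\mathcal V$ in the infection order.

**Lemma 3.** *There are constants $a,\kappa>0$ such that the following holds with probability $1-O(p)$. For every $v\in S$, the tree path $v=y_0,y_1,\dots,y_h=s$ is admissible, and $T(y_i,v)\ge ai$ for $3m\le i\le h$. Moreover, for every node $x$ and every integer $k\ge m$,*
$$\log|W(x,k)|\le Cm\,\big(1+\log(k/m)\big). \tag{4}$$

**Remark 4:** We need (3) for pairs of nodes near $u$, but $u$ depends on the delays. A union bound over all nodes within $K$ hops of $s$ would be too costly. The next lemma supplies a much smaller set.

**Lemma 4.** *There is a deterministic set $F$, depending on $G,s,\nu$ and $p$, such that $\log|F|\le C\Lambda$ and $S\subseteq F$ with probability $1-O(p)$.*

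**Remark 5:** The central fact is a reflection principle. Apart from $Q^2$ exceptions, a node that appears to have been infected a time $L$ *before* the first timestamp was really infected at least about $L$ *after* it. Such a node is so late that it refutes its own anchor. Since the anchor passed, all these nodes are unobserved, so each anchor has at most about $1/p$ of them.

**Lemma 5.** *With probability $1-O(p)$, either $|\mathcal I|\le K$, or else $s\in Y$ and*
$$|Y_j|\le Q\,|Y_{j-1}|+Q^2\qquad(1\le j\le J). \tag{5}$$

**Theorem 6.** *For every network, source, starting time and choice of $\mathcal I$, TBR ranks the source within the top $M^{\log_2m+C\log g}$ with probability $1-O(p)$. Given a sampler for $\nu$, it can be implemented in time polynomial in $|\mathcal V|$ with the same guarantee.*

## IV. Networks That Hide the Source

Let $\ell=\lceil m\rceil$ and $L_i=\ell^{\,22\cdot2^i-20}$. Thus $L_0=\ell^2$ and $L_i=\ell^{20}L_{i-1}^2$. Let $r$ be the largest integer with $\ell^{\,22\cdot2^r}\le\sqrt M$. For $1\le i\le r$, let $K_i$ be the largest power of two not exceeding $M/(L_ie^{g^3})$, and put $N=K_1\cdots K_r$. Since $L_1\cdots L_r\le M$ and $(2e^{g^3})^r\le M$, we have
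$$\log_2m-\log_2g-7\le r\le\log_2m,\qquad M^{1/3}\le K_i\le M,\qquad N\ge M^{r-2}. \tag{6}$$

The network $G_p$ is a butterfly whose edges are replaced by paths of rapidly increasing lengths.

- *Layers.* There are layers $0,\dots,r$. Each has $N$ *junctions*, labeled by $[K_1]\times\dots\times[K_r]$.

- *Wires.* A junction of layer $i\ge1$ is joined to each of the $K_i$ junctions of layer $i-1$ whose label agrees with its own outside coordinate $i$. Each connection is a separate path of $L_i$ edges, called a *wire* of level $i$. It is a *down-wire* of its upper junction and an *up-wire* of its lower junction.

- *Junctions.* A junction consists of two complete binary trees whose roots are joined by an edge. The leaves of the first tree are the ends of its down-wires. The leaves of the second are the ends of its up-wires. In layer $r$ only the first tree is present, and its root is a *suspect*. In layer $0$ only the second is present, and its root is a *gate*.

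- *Core.* The $N$ gates are the leaves of one more complete binary tree, the *core*.

The maximum degree is three. The number $n$ of nodes satisfies
$$N\le n\le CrNMe^{-g^3}\le M^{r+1}. \tag{7}$$

**Theorem 7.** *On $G_p$, let $s$ be a uniformly random suspect, let $t_s=0$ be known, and let $\mathcal I=\mathcal V$. Let $\mathcal O$ be any random set of nodes that is independent of the source and the delays and satisfies $\mathbb E|\mathcal O|\le pn$. Every algorithm that sees the timestamps of $\mathcal O$, or of $\mathcal O\setminus\{s\}$, ranks the source within the top $M^{r-3}$ with probability $o(1)$.*

**Remark 6:** At each junction, the down-wires race. The winner is uniformly random, and its lead exceeds the duration of the entire remaining descent. The contagion therefore reaches a random gate and floods the network from below. Only $o(1/p)$ nodes are affected by the route it took, and typically none of them is observed.

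**Remark 7:** By (6) and (7), the network $G_p$ has $p=n^{-(1+o(1))/\log_2\log n}$. So $n^{1-o(1)}$ observers, however placed, can leave $n^{1-o(1)}$ candidates. This sampling rate is critical. For fixed $\delta\in(0,1)$, Theorem 6 shows that the rate $p=n^{-(1-\delta)/\log_2\log n}$ leaves at most $n^{1-\delta+o(1)}$ candidates on every $n$-node network in our class.

## V. The Impact of Late Timestamps

The experiments in [1] found early timestamps more valuable than late ones. TBR, however, relies on late timestamps, because a node refutes a candidate by being infected too late. Such reliance is unavoidable.

Define $R_{\rm early}(p,\varepsilon)$ like $R(p,\varepsilon)$, except that the algorithm is shown only the earliest 99% of the observed nodes (rounded up) and their timestamps.

**Theorem 8.** *For fixed $\Delta$, $\nu$ and $\varepsilon\in(0,1)$, we have $R_{\rm early}(p,\varepsilon)=(1/p)^{\Theta(\log(1/p))}$. The upper bound uses only the identity of the first observed node. The lower bound holds on trees of maximum degree three.*

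## VI. Conclusions and Extensions

We have found the worst-case rank of the source under partial timestamps, including the leading constant in its exponent. The result is asymptotic in $p$. We have not optimized the constants of TBR or evaluated it experimentally. The following observations show what happens when its assumptions are changed.

### A. Constant Delays

The superpolynomial rate is caused by noise. Suppose the delays are constant, so that $T=D$. Let $Y$ consist of the infected nodes that no observed node refutes, using (1) with zero tolerance and no restriction to $W_j$. Then $s\in Y$.

If $v\in Y\setminus\{u\}$, the triangle inequality shows that the neighbor of $u$ on a shortest path to $v$ also lies in $Y$. That neighbor serves as an anchor. Part 4 of the proof of Lemma 5 then gives $|Y|\le\Delta Q+Q^2=M^{2+o(1)}$ with probability $1-O(p)$.

### B. Directed Networks and Hubs

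The formulation in [1] allows directed edges, and there the worst case is far larger. Take a binary tree of depth $d=\lfloor M/m\rfloor$, directed toward its root. Add a second binary tree with the same root and leaves, directed away from the root. Let $\mathcal I=\mathcal V$, and let the source be a random leaf.

With probability $1-o(1)$, the path from the source to the root is unobserved. Every other timestamp is the delay of this path plus a passage time from the root that does not involve the path's edges. The data are thus within total variation distance $o(1)$ of a law that does not depend on the source. Hence $\Omega(2^d)$ candidates are needed.

A degree bound is also necessary. In a fully infected star whose source is a random leaf, all unobserved leaves are equally likely. The joint dependence of the minimax rank on $p$ and a growing $\Delta$ remains open.

## Appendix

Paths are self-avoiding. We use two Chernoff bounds repeatedly. First,
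$$\Pr(\text{a sum of at most $k$ independent delays exceeds }\xi)\le e^{Ck-\theta\xi}. \tag{8}$$
Second, since the delays are positive, there is $a>0$ with $\Delta\,\mathbb Ee^{-w_e/a}\le e^{-2}$. For every node $x$ and every $k\ge1$, a union bound gives
$$\Pr(\text{some path of $k$ edges from $x$ has delay at most }ak)\le e^{-k}. \tag{9}$$

### Proof of Lemma 2

Write $T=T(x,y)$ and $D=D(x,y)$, and let $d\ge1$ be the hop distance from $x$ to $y$. By (9), $\Pr(T>ad)\ge1/2$, so $d\le2D/a$.

Put $k=\lceil C_1(D+\lambda)\rceil$ for a large constant $C_1$. Let $Z$ be the least delay of a path from $x$ to $y$ with at most $k$ edges. Then $T\le Z$, and $Z$ is at most the sum of $d$ fixed delays. If $T\ne Z$, a geodesic has more than $k$ edges. Hence (8) and (9) give
$$\Pr(T\ne Z)\le e^{-k}+\Pr(T>ak)\le2e^{-ck}\le2e^{-\lambda}.$$
By the Cauchy–Schwarz inequality, $0\le\mathbb EZ-D\le Cke^{-ck/2}\le C$.

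Let $Z_e'$ be the value of $Z$ after $w_e$ is replaced by an independent copy $w_e'$. The symmetrized modified logarithmic Sobolev inequality [16, Theorem 6.15] states that, for real $\beta$ and $\psi(\xi)=\xi(e^\xi-1)$,
$$\operatorname{Ent}(e^{\beta Z})\le\sum_e\mathbb E\big[e^{\beta Z}\,\psi\big(\beta(Z_e'-Z)_+\big)\big].$$
If $\gamma$ is an optimal path for $Z$, then $(Z_e'-Z)_+\le w_e'\mathbf 1\{e\in\gamma\}$. Also $|\gamma|\le k$ and $\psi(\xi)\le\xi^2e^{|\xi|}$. So for $|\beta|\le\theta/2$, the right side is at most $Ck\beta^2\,\mathbb Ee^{\beta Z}$.

Herbst's argument now gives $\log\mathbb Ee^{\beta(Z-\mathbb EZ)}\le Ck\beta^2$ for these $\beta$. Taking $\beta=\pm(\theta/2)\sqrt{\lambda/k}$ shows that $|Z-\mathbb EZ|\le C\sqrt{k\lambda}$ except with probability $2e^{-\lambda}$.

Thus $|T-D|\le C(\sqrt{\lambda D}+\lambda)$ with probability at least $1-4e^{-\lambda}$. This inequality implies $D\le2T+C\lambda$, and (3) follows. ∎

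### Proof of Lemma 3

Let $v_1=s,v_2,\dots,v_K$ be the nodes of $S$ in order, and put $t^*=t_{v_K}$. Reveal the delays as in Dijkstra's algorithm. The delays of the edges incident to $v_1,\dots,v_{i-1}$ determine $v_i$. Given these, all other edges have i.i.d. delays. Call those edges *fresh at step $i$*.

Each of the following holds with probability $1-O(p)$.

(a) Every edge incident to $S$ has delay at most $Cm$. Indeed, at most $\Delta K$ such edges are revealed, and (8) applies to each.

(b) For each $i\le K$, fix $K$ nodes within $\rho(v_i)$ hops of $v_i$, and a path of at most $\rho(v_i)$ edges from $v_i$ to each. On each of these paths, the edges fresh at step $i$ have total delay at most $C(\rho(v_i)+m)$. By (8), each of the $K^2$ statements fails with conditional probability at most $M^{-4}$.

(c) For each $i\le K$ and $k\ge3m$, every path from $v_i$ made of $k$ edges fresh at step $i$ has delay more than $ak$. This is (9), applied conditionally and summed over $i$ and $k$.

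Assume (a)–(c). On a path from (b), consider the last node that belongs to $\{v_1,\dots,v_i\}$. It is infected by time $t_{v_i}$. The next edge, if any, is covered by (a), and all later edges are fresh. So $K$ nodes are infected by time $t_{v_i}+C(\rho(v_i)+m)$. Since $\Delta^{\rho(x)+1}\ge K$, every node has $\rho(x)\ge cm$. Therefore
$$t^*-t_x\le C\rho(x)\qquad(x\in S).$$

Now let $v=y_0,\dots,y_h=s$ be the tree path from a node $v\in S$. All its nodes lie in $S$. The path from $y_i$ to $v$ is fresh at the step when $y_i$ is infected. For $i\ge3m$, (c) gives
$$ai\le T(y_i,v)\le t^*-t_{y_i}\le C\rho(y_i).$$
For $i<3m$ we have $\rho(y_i)\ge cm\ge ci/3$. So the path is admissible if $\kappa$ is small enough.

For (4), start from $|W(x,\lceil m\rceil)|\le\Delta^{m+2}$. If an admissible walk is at $y$ after $k$ steps, then fewer than $K$ nodes are at hop distance less than $\kappa k$ from $y$. Hence
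$$|W(x,k')|\le K\,|W(x,k)|\qquad\text{for }k\le k'<(1+\kappa)k .$$
Applying this $O(1+\log(k/m))$ times proves (4). ∎

### Proof of Lemma 4

Let $U(x)$ consist of the $K$ nodes $y$ with the smallest values of $D(x,y)$, with ties broken by label. Note that $x\in U(x)$. Put $F_0=\{s\}$. Let $F_{i+1}$ consist of all nodes that lie in, or are adjacent to, some $U(x)$ with $x\in F_i$.

Let $q=\lceil2g\rceil$. Then $\log|F_q|=O(mg)=o(\Lambda)$. So with probability $1-O(p)$, inequality (3) holds with $\lambda=\Lambda$ for all pairs in $F_q$. Assume this, together with statement (a) of the previous proof. Then $t^*-t_s\le CmK\le M^2$.

Fix $v\in S$ and follow the tree path from $s$ to $v$. Set $z_0=s$. For $i<q$, let $z_{i+1}$ be the first node after $z_i$ that lies outside $U(z_i)$. By induction, $z_i\in F_i$ whenever it exists. If some $z_{i+1}$ does not exist, then $v\in U(z_i)\subseteq F_q$.

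Otherwise put $b_i=\max\{1,(t^*-t_{z_i})/\Lambda\}$. Since $z_{i+1}\in S$, we have $T(z_i,z_{i+1})\le\Lambda b_i$. By (3), every $y\in U(z_i)$ satisfies
$$D(z_i,y)\le D(z_i,z_{i+1})\le T(z_i,z_{i+1})+C\Lambda\sqrt{b_i}.$$
The right side is $O(\Lambda b_i)$, so a second use of (3) gives
$$T(z_i,y)\le T(z_i,z_{i+1})+C\Lambda\sqrt{b_i}.$$
All $K$ nodes of $U(z_i)$ are therefore infected by time $t_{z_{i+1}}+C\Lambda\sqrt{b_i}$. This time is at least $t^*$, so
$$b_{i+1}\le C\sqrt{b_i}.$$

As $b_0\le M^2$ and $2^q\ge2m$, we obtain $b_q\le C_2$ for a constant $C_2$. Thus $T(z_q,v)\le C_2\Lambda$.

Let $k=\lceil(1+C_2/a)\Lambda\rceil$. By (9), with probability $1-O(p)$, every path of $k$ edges that starts in $F_q$ has delay more than $C_2\Lambda$. On this event, every $v\in S$ is within $k$ hops of $F_q$. Take $F$ to be this $k$-hop neighborhood. It satisfies $\log|F|\le C\Lambda$. ∎

### Proof of Lemma 5

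*Part 1: The scales.* We have $\alpha_j^{3/2}\le\alpha_{j+1}\le\alpha_j^2$ and
$$\log\alpha_{j+1}=2\log\alpha_j\Big(1-\frac{5\log\log\alpha_j}{2\log\alpha_j}\Big).$$
The numbers $\log\alpha_j$ grow geometrically from $\log g$, so the subtracted fractions sum to $o(1)$. Hence $\log\alpha_j\ge2^{j-1}\log g\ge2^{j+2}$. Since $\log K\le2m$, the definitions give
$$J\le\log_2m,\qquad \log\alpha_J\le4m,\qquad \eta_j\le\frac{4k_{j-1}}{\sqrt{\log g}}\quad(j\ge1). \tag{10}$$
Also, (4) and $\alpha_j\ge g$ give
$$\log|W(x,k_j)|\le Cm\log\alpha_j. \tag{11}$$

*Part 2: Concentration near $u$.* For $x\in F$ and $y,z\in W(x,k_j)$, apply Lemma 2 to $(y,z)$ with $\lambda_j=\Lambda(\log\alpha_j)^2$. Since $D(y,z)\le2\mu k_j$, the right side of (3) is $O(\Lambda\sqrt{\alpha_j}\log\alpha_j)$, which is at most $\eta_j/2$. By Lemma 4 and (11), there are at most $e^{\lambda_j/2}$ triples $(x,y,z)$ at level $j$. So all these bounds hold, for all $j\le J$, with probability $1-O(p)$.

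If $|\mathcal I|>K$, then $S\subseteq\mathcal I$, and $S$ contains no observed node with conditional probability $(1-p)^{K-1}\le p$. Discarding events of total probability $O(p)$, we may therefore assume that $u\in S\subseteq F$, that the conclusion of Lemma 3 holds, and that
$$|T(y,z)-D(y,z)|\le\eta_j\qquad(y,z\in W_j,\ 0\le j\le J). \tag{12}$$

*Part 3: The source survives.* Let $u=y_0,\dots,y_h=s$ be the tree path, so $h<K\le k_J$. If $i\le\min\{h,k_j\}$, then $y_i\in W_j$ by Lemma 3. Recall that $t_u=0$. For every $z\in W_j$, (12) gives
$$t_z\le t_{y_i}+T(y_i,z)=T(y_i,z)-T(y_i,u)\le D(y_i,z)-D(y_i,u)+2\eta_j .$$
So $y_i$ passes level $j$.

We have $y_i\in Y_0$ for $i\le\min\{h,k_0\}$. We claim that $y_i\in Y_j$ whenever $k_{j-1}<i\le\min\{h,k_j\}$. By induction on $j$, the node $x=y_{k_{j-1}}$ belongs to $Y_{j-1}$, and we have just seen that it passes level $j$. Lemma 3, (10) and (12) give
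$$D(x,u)\ge ak_{j-1}-\eta_j\ge5\eta_j .$$
The second condition in (2) follows from (12) and the identity $T(y_i,x)+T(x,u)=T(y_i,u)$. So $x$ is an anchor of $y_i$, which proves the claim. In particular, $s\in Y$.

*Part 4: Few nodes survive.* Condition on the delays, on $\mathcal I$ and on $u$. The nodes of $\mathcal I$ after $u$ are still observed independently with probability $p$.

Delete $u$ and all earlier nodes from the infection tree. At most $K$ nodes are deleted, so at most $\Delta K$ components remain. Call them *branches*. If $v$ and $z$ lie in a branch with root $b$, then $t_b\ge0$, and so
$$T(v,z)\le(t_v-t_b)+(t_z-t_b)\le t_v+t_z. \tag{13}$$

For $x\in W_j$, let $Z_j(x)$ be the set of all undeleted nodes of $W_j$, observed or not, that refute $x$ at level $j$. Consider the sets $Z_j(x)$, together with the sets $B\cap W_j$ for all branches $B$ and levels $j$. They are determined by the conditioning. By (10) and (11), there are at most $e^{Cm^2}$ of them.

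A given set of at least $Q$ undeleted infected nodes is entirely unobserved with probability at most $e^{-m^3}$. So with probability $1-O(p)$, every one of our sets that contains no observed node has fewer than $Q$ nodes. Assume this.

Call $v\in W_j$ *exceptional* if it was deleted, or if its branch has no observed node in $W_j$. There are at most $K+\Delta KQ\le Q^2$ exceptional nodes.

Let $v\in Y_j$ be non-exceptional, and let $z\in W_j$ be an observed node in its branch. Since $z$ does not refute $v$, (12) and (13) give
$$t_z\le D(v,z)-D(v,u)+2\eta_j\le t_v+t_z-D(v,u)+3\eta_j .$$
Canceling $t_z$ yields the reflection inequality
$$t_v\ge D(v,u)-3\eta_j .$$
Now let $x$ be an anchor of $v$. The two conditions in (2) give
$$t_v\ge D(v,x)+D(x,u)-6\eta_j>D(x,v)-D(x,u)+2\eta_j .$$
Thus $v\in Z_j(x)$. But $x$ passes level $j$, so $Z_j(x)$ contains no observed node, and $|Z_j(x)|<Q$. Summing over the anchors and adding the exceptional nodes proves (5). ∎

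### Proof of Theorem 6

If $|\mathcal I|\le K$, there is nothing to prove. Otherwise, on the event of Lemma 5, the rank of $s$ is at most $|Y|$. Iterating (5) gives
$$|Y|\le(J+1)\,Q^J\,(|W_0|+JQ).$$
By (10), $Q^J\le M^{\log_2m}e^{O(g^2)}\le M^{\log_2m+1}$. By (11), $|W_0|\le M^{C\log g}$. This proves the rank bound.

For the running time, recall that $n=|\mathcal V|>K$. Breadth-first search computes $\rho$, and dynamic programming over the number of steps computes the sets $W_j$.

To estimate $D$, average the passage times over $O(n^4/p)$ independent simulations of the delays. Each passage time has variance $O(n^2)$. By Chebyshev's inequality, all estimates are within $1$ of $D$ with probability $1-O(p)$. Parts 3 and 4 above use only (12) and the symmetry of $D$, and Part 2 proved (12) with a margin of $\eta_j/2$. So the estimates may replace $D$. The remaining steps take polynomial time. ∎

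### Proof of Theorem 7

*Part 1: The races.* Let $X$ be the delay of a wire of level $i$, and let $\Phi$ be the standard normal distribution function. Cramér's moderate deviation theorem [17, Chapter VIII] applies under our assumptions on $\nu$. It gives
$$\Pr\big(X\le\mu L_i-z\sigma\sqrt{L_i}\big)=\Phi(-z)\Big(1+O\Big(\frac{1+z^3}{\sqrt{L_i}}\Big)\Big)$$
uniformly for $0\le z\le L_i^{1/6}$, and likewise with strict inequality.

Define $z_i$ by $\Phi(-z_i)=m^3/K_i$, so that $1\le z_i\le\sqrt{2m}$. Put
$$q_i=\mu L_i-z_i\sigma\sqrt{L_i},\qquad q_i^-=\mu L_i-2\sigma\sqrt{mL_i},\qquad H_i=\ell L_{i-1}=\ell^{-9}\sqrt{L_i}.$$
Call a wire of level $i$ *fast* if its delay is at most $q_i$.

For $0\le z\le3\sqrt m$, the relative error in Cramér's theorem is $O(m^{-10})$. In the same range, changing $z$ by $\ell^{-9}/\sigma$ multiplies $\Phi(-z)$ by $1+O(m^{-8})$. Hence
$$\Pr(X\le q_i)\le\frac{2m^3}{K_i},\qquad \Pr(X\le q_i-H_i)\ge\frac{m^3}{2K_i},\qquad \Pr(X<q_i^-)\le\frac2{M^2}, \tag{14}$$
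$$\Pr(|X-\xi|\le H_i)\le\frac{C}{m^5K_i}\qquad(q_i^-\le\xi\le q_i). \tag{15}$$

Call an assignment of delays *regular* if it has three properties:

- every path inside one junction, or inside the core, has delay at most $L_0$;
- every wire of level $i$ has delay between $\mu L_i/2$ and $2\mu L_i$;
- every junction of layer $i\ge1$ has a down-wire of delay at most $q_i-H_i$.

Since $\log n=O(mg)$, Chernoff bounds and (14) show that $w$ is regular with probability at least $1-e^{-cm^2}$.

For each suspect $s$ and gate $o$, exactly one path $\pi(s,o)$ descends from $s$ to $o$ through one wire of each level without using a core edge. This is because the wire of level $i$ must set coordinate $i$ of the label.

The *route* is the descending path from $s$ that takes the down-wire of least delay at each junction, with ties broken uniformly at random. Call it *clear* if, at its junction in each layer $i\ge1$, every other down-wire is slower than the chosen one by more than $H_i$.

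The route's junction in layer $i$ is determined by the source and the higher levels, so its down-wires have their original joint law. By (14) and (15), the probability that the chosen wire is fast and another is within $H_i$ of it is at most
$$\frac{2K_i}{M^2}+K_i^2\cdot\frac{2m^3}{K_i}\cdot\frac C{m^5K_i}=O(m^{-2}).$$
Under regular delays every route wire is fast. Since $r=O(g)$, with probability $1-o(1)$ the delays are regular and the route is clear.

*Part 2: The shadow is unobserved.* Let $\mathcal A$ be the set of junctions that can be reached from a route junction by climbing zero or more fast wires. The *shadow* consists of the nodes of these junctions and of all wires attached to them. It contains $s$.

If a junction $x$ of layer $k$ is in $\mathcal A$, then a descending chain of fast wires leads from $x$ to a route junction in some layer $i\le k$, and meets no route junction before that. For given $x$ and $i$, there are $K_{i+1}\cdots K_k$ descending chains.

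By symmetry, the route's junction in layer $i$ is uniformly distributed. So a given chain ends on the route with probability $1/N$. Given the route, the down-wires of all other junctions are independent and have their original laws. Thus (14) gives
$$\Pr(x\in\mathcal A)\le\sum_{i\le k}\frac{(2m^3)^{k-i}}N\le\frac{(r+1)(2m^3)^r}N .$$

A given node is in the shadow only if one of at most two given junctions is in $\mathcal A$. By (7) and the independence of $\mathcal O$, the expected number of nodes of $\mathcal O$ in the shadow is at most
$$Cr^2(2m^3)^re^{-g^3}=e^{O(g^2)-g^3}=o(1).$$

*Part 3: Timestamps outside the shadow.* Suppose that $w$ is regular and that its route $\pi=\pi(s,o)$ is clear. Write $w(\pi)$ for the delay of the route. Let $w'$ be any regular assignment that agrees with $w$ off $\pi$. We claim that
$$T_w(s,y)=w(\pi)+T_{w'}(o,y)\qquad\text{for all $y$ outside the shadow of $w$.} \tag{16}$$

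Say that a path *climbs* or *descends* a wire only if it crosses the whole wire. A path that starts in a junction crosses every wire it enters, except possibly one in which it ends.

Under regular delays, any two nodes in junctions of layer $i-1$ are connected through the core with delay at most $CL_{i-1}\le H_i-L_0$. This has two consequences for a geodesic under $w$ or $w'$.

(G1) If it crosses a wire of level $i$, that wire is within $H_i$ of the fastest down-wire of the same junction. Otherwise a detour through the fastest down-wire would be quicker. In particular, the crossed wire is fast.

(G2) It never descends a wire after climbing one. Otherwise some climb of a level $i$ would be followed directly by a descent of level $i$. This would join two junction nodes of layer $i-1$ with delay at least $\mu L_i>H_i$.

We need one more observation.

(G3) Suppose a final segment of such a geodesic starts in a route junction, descends no wire and uses no core edge. Then it ends in the shadow. Indeed, after its last visit to a route junction, it climbs only wires off $\pi$. These have the same delays under $w$ and $w'$, and they are fast by (G1).

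Now let $y$ be outside the shadow, and take a $w$-geodesic from $s$ to $y$. By (G2), its descents precede its climbs. By (G1) and clearness, the descents follow the route. After the last descent, or at the start if there is none, the geodesic is in a route junction. By (G3), it must later use a core edge. It has therefore descended to layer $0$, and it enters the core at $o$. Junctions are trees, so its initial segment is exactly $\pi$. Hence
$$T_w(s,y)=w(\pi)+T_w(o,y).$$

Next take a geodesic from $o$ to $y$ under either $w$ or $w'$. It descends no wire by (G2), so it uses a core edge by (G3). Since it cannot return to $o$, its first edge is a core edge. It meets no route junction other than at $o$ while in the core, and it cannot re-enter the core after leaving. By (G3), it meets no route junction afterwards either. So it uses no edge of $\pi$. It follows that $T_w(o,y)=T_{w'}(o,y)$, which proves (16).

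*Part 4: Comparison with a law that ignores the source.* For each pair $(s,o)$, obtain $w^{s,o}$ from $w$ by independently resampling the delays on $\pi(s,o)$. Then $w^{s,o}$ has the law of $w$ and is independent of the original delays on $\pi(s,o)$. All $N^2$ of these assignments are regular with probability at least $1-N^2e^{-cm^2}=1-o(1)$.

Let $\mathcal G$ be the event that this happens, that $w$ is regular, that the route is clear, and that $\mathcal O$ misses the shadow. Then $\Pr(\mathcal G)=1-o(1)$, and $s\notin\mathcal O$ on $\mathcal G$.

Let $B_{s,o}$ be the event that all wires of $\pi(s,o)$ are fast under $w$. The paths $\pi(s,o)$ all have the same number of edges in each wire level and in each junction layer. So neither $\beta=\Pr(B_{s,o})$ nor the conditional law of $w(\pi(s,o))$ given $B_{s,o}$ depends on $(s,o)$. Let $\zeta$ have this conditional law, independently of everything else. By (14), $\beta\le(2m^3)^r/N$.

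Let $\mathcal L(o,w',\xi)$ be the set of the top $R=M^{r-3}$ nodes returned by the algorithm on the timestamps $(\xi+T_{w'}(o,y))_{y\in\mathcal O}$. Take it to be empty if these are not a valid input. On $\mathcal G$, if the route ends at $o$, then $B_{s,o}$ occurs and (16) holds with $w'=w^{s,o}$. Consequently,
$$
\begin{aligned}
\Pr(\text{success},\ \mathcal G)
&\le\frac1N\sum_s\sum_o\Pr\Big(B_{s,o},\ s\in\mathcal L\big(o,w^{s,o},w(\pi(s,o))\big)\Big)\\
&=\frac\beta N\sum_o\sum_s\Pr\big(s\in\mathcal L(o,w,\zeta)\big)\\
&\le\beta R\le\frac{(2m^3)^r}M=o(1),
\end{aligned}
$$
where the last inequality uses (6). ∎

### Proof of Theorem 1

Theorem 6 gives the upper bound. For the lower bound, apply Theorem 7 with each node placed in $\mathcal O$ independently with probability $p$. Together with (6), this gives $R(p,\varepsilon)\ge M^{\log_2m-\log_2g-10}$ for small $p$. ∎

### Proof of Theorem 8

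For the upper bound, rank $W(u,K)\cap\mathcal I$ first. With probability $1-O(p)$, either $|\mathcal I|\le K$, or $u\in S$ and this set contains $s$ by Lemma 3. Its size is $e^{O(m^2)}$ by (4).

For the lower bound, let $h=\lceil M^{1/10}\rceil$ and $k=\lfloor\log_{10}h\rfloor$, and let $b$ be the largest power of two not exceeding $\sqrt M$. Here a junction is a single complete binary tree with $b$ leaves. Layer $0$ has one junction, with root $o$.

For $1\le i\le k$, attach a wire of $10^ih$ edges to each leaf of each junction of layer $i-1$. The far end of this wire is the root of a new junction of layer $i$ if $i<k$, and a suspect if $i=k$. There are $b^k=e^{\Theta(m^2)}$ suspects and $e^{O(m^2)}$ nodes so far.

Finally, join $o$ by an edge to the root of a complete binary tree $\mathcal B$ of depth $\lceil m^3\rceil$. Let $\mathcal I=\mathcal V$ and $t_s=0$, and let $s$ be a uniformly random suspect.

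By Chernoff bounds, the following hold with probability $1-o(1)$. Every wire's delay is within 10% of its mean. Every path inside a junction, and every path from $o$ into $\mathcal B$, has delay at most $m^4$.

On this event, once the contagion enters the layer-$i$ junction between $s$ and $o$, all of $\mathcal B$ is infected within a further time
$$(i+2)m^4+1.1\,\mu h\,\frac{10^{i+1}}9<0.9\,\mu h\,10^{i+1}.$$
This is too short to climb any other up-wire of that junction. So when $\mathcal B$ is fully infected, the only other infected nodes lie in the $k$ junctions between $s$ and $o$, or in the wires attached to them. These contain $O(kbh^2)=o(M)$ nodes.

Generate the observed set as $\mathcal O\setminus\{s\}$, where $\mathcal O$ contains each node independently with probability $p$. With probability $1-o(1)$, the set $\mathcal O$ misses those $o(M)$ nodes, and all but an $o(1)$ fraction of it lies in $\mathcal B$.

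The earliest 99% of the timestamps then belong to $\mathcal B$. They are a fixed function of $\mathcal O$, the delays on the paths from $o$ into $\mathcal B$, and $T(s,o)$. The joint law of these does not depend on $s$. Hence any list of $R$ nodes contains the source with probability at most $R/b^k+o(1)$, and $R_{\rm early}(p,\varepsilon)\ge e^{cm^2}$ for small $p$. ∎
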